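# Chaos in Sparse Random Threshold Networks: The Lowest Critical Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random threshold networks with Poissonian in-degrees, unbiased weights $\pm1$ and zero threshold become chaotic at mean connectivity $K_c=1.849$. We determine how far any choice of weights and thresholds can lower this value, for networks with independently drawn rules, uniformly random inputs and parallel update. The answer is $K_*=1.1561\ldots$. More generally, we assign an explicit number $\Lambda$ to each in-degree distribution of finite mean, excluding the case in which every site has exactly one input. If $\Lambda\le1$, every threshold ensemble freezes from random initial states, and this holds in the quenched network for all times. If $\Lambda>1$, some ensemble with weights $\pm1$ is chaotic, in the usual sense that $N\to\infty$ is taken before $t\to\infty$. Mean connectivity $3/2$ allows chaos for every degree distribution, and no smaller value does. When the variance is infinite, any mean above $1$ allows it. The proof rests on a sharp inequality between the sensitivity and the activity of a unate Boolean function.

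## I. Introduction

Randomly wired networks of binary units have served as models of gene regulation and neural activity since the work of Kauffman [1]. A perturbation heals in a sufficiently sparse network and may spread in a denser one. The annealed approximation of Derrida and Pomeau [2] locates the critical mean connectivity $K_c$, which equals $2$ for uniformly random Boolean rules.

For Random Threshold Networks (RTN), Rohlf and Bornholdt [3] found the lower value $K_c=1.849$. They used Poissonian in-degrees, unbiased weights $\pm1$ and threshold zero. They also proposed treating general weights and thresholds, and observed that sites of high in-degree damp single errors. Later work covered inhomogeneous thresholds, including thresholds correlated with the in-degree [4], as well as scale-free degrees [5], states $0,1$ [6,7], and unequal proportions of excitation and inhibition [8–10]. For any given rule ensemble, the evolution of activity and damage is known in the large-size limit [11], and it has been proved for logarithmically many steps [12]. Frozen phases are analysed in [13–15].

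These works fix an ensemble, or a family with a few parameters, and compute its transition. To our knowledge the optimum over all threshold ensembles has not been determined. The standard square-root bound on the sensitivity of monotone and unate functions [16,17] gives only $K_c\ge1$. This is the percolation bound, which holds for arbitrary Boolean rules.

Here we solve the optimization problem, for general in-degree distributions. We first bound the sensitivity of a single site in terms of its activity and in-degree. Averaging this bound gives a sufficient condition for order. Linear programming duality then produces a chaotic ensemble whenever the condition fails. Finally, we show that the order persists in the quenched network for all times.

## II. Threshold Networks with Arbitrary Rules

An RTN has $N$ spins $\sigma_i=\pm1$, updated in parallel by

$$\sigma_i(t+1)=\operatorname{sgn}\Big(\sum_j c_{ij}\sigma_j(t)+h_i\Big),\tag{1}$$

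with a fixed value for $\operatorname{sgn}0$. We use the variables $x_i=(1+\sigma_i)/2\in\{0,1\}$. Every rule of the form (1) is *unate*, which means that it is nondecreasing or nonincreasing in each input separately. Our lower bounds use only this property.

An *ensemble* is any probability distribution on unate rules $f:\{0,1\}^k\to\{0,1\}$, $k\ge0$. We write $\langle\cdot\rangle$ for its average and $\pi=(\pi_k)$ for the law of the in-degree $k$. The mean $\bar K=\langle k\rangle$ is assumed finite. Each site independently draws a rule, and each input slot of that rule points to an independent uniformly chosen site. Rules and wiring then stay fixed.

The initial states $x_i(0)$ are independent and equal to $1$ with probability $b_0\in(0,1)$. A second configuration $x'(0)$ is obtained by resampling each site with probability $\varepsilon\in(0,1]$. Let $d_t$ be the fraction of sites at which $x(t)$ and $x'(t)$ differ.

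- The ensemble is **frozen** if for all $b_0,\varepsilon$ and $\delta>0$ there is a $T$ such that, with probability tending to one as $N\to\infty$, at most $\delta N$ sites ever change state after time $T$, and $\sup_{t\ge T}d_t\le\delta$.
- It is **chaotic** if there is a $y^\circ>0$ such that $\liminf_{t\to\infty}\lim_{N\to\infty}d_t\ge y^\circ$ for all $b_0,\varepsilon$. The inner limit is in probability.

For integers $0\le a\le k$ and real $s\ge0$, put

$$\gamma_{k,a}=a(k-a)-\binom a2=\frac{a(2k+1-3a)}2,\qquad G_k(s)=\max\Big\{s\binom k2,\ \max_{0\le a\le k}(a+s\gamma_{k,a})\Big\}.\tag{2}$$

Define

$$\Lambda(\pi)=\min_{0\le s\le1/2}\ \sum_k\pi_kG_k(s).\tag{3}$$

The sum is lower semicontinuous in $s$ and equals $\bar K$ at $s=0$, so the minimum exists and is finite.

**Theorem 1.** *Let $\pi$ have finite mean and $\pi_1\ne1$.*

*(a) If $\Lambda(\pi)\le1$, every ensemble of unate rules with in-degree law $\pi$ is frozen.*

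*(b) If $\Lambda(\pi)>1$, some ensemble of threshold rules with weights $\pm1$ and in-degree law $\pi$ is chaotic.*

In case (b) we say that $\pi$ *allows chaos*.

**Corollary 2.**

*(a) The Poisson law allows chaos if and only if $\bar K>K_*$, where $K_*=1.1561\ldots$ is the root in $[1.15,1.16]$ of*

$$\tfrac32K^2+e^{-K}\big(7K+4K^2+\tfrac43K^3+\tfrac5{24}K^4\big)=7.\tag{4}$$

*(b) Every law with $\bar K\ge3/2$ allows chaos. For each $\bar K<3/2$, some law of mean $\bar K$ forces every ensemble to freeze.*

*(c) A law of infinite variance allows chaos if and only if $\bar K>1$.*

*(d) Take Poissonian in-degrees and the rules $\mathbf 1[\sum_jc_jx_j>h]$ on states $0,1$, where the weights are i.i.d. and the weights, threshold and in-degree are independent. For $\bar K<3/2$ the ensemble is frozen, whatever the laws of $c_j$ and $h$. For each $\bar K>3/2$ it is chaotic with $h=0$ and suitably biased weights $\pm1$.*

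Let $\mu_b(f)$ be the probability that $f=1$ when its inputs are independent Bernoulli($b$) variables. Let $I_b(f)$ be the expected number of *pivotal* inputs, those whose reversal changes $f$. The activity map and the sensitivity are

$$M(b)=\langle\mu_b\rangle,\qquad\lambda(b)=\langle I_b\rangle .$$

Since $|\partial_b\mu_b|\le I_b\le k$, the function $\lambda$ is continuous, $M$ is $C^1$, and $|M'|\le\lambda$.

We use the standard tree limit (compare [12]). For fixed depth, the input neighborhoods of two given sites converge to independent Galton–Watson trees. Hence the fraction of sites with any given local property converges in probability to its probability on the tree. In particular, the activity at time $t$ converges to $b_t$, where $b_{t+1}=M(b_t)$, and $d_t$ converges to a number $y_t$.

## III. Damage at a Single Site: the largest sensitivity at in-degree $k$

We have $G_0=0$, $G_1=1$, and $G_2(s)=2-s$ for $s\le1/2$.

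**Lemma 3.** *Let $k\ge2$ and $0\le s\le1/2$. Put $e_k=1$ for even $k$ and $e_k=0$ for odd $k$.*

*(a) $G_k(s)>2k/3$.*

*(b) $G_k(s)\ge\frac{k+1}2+\frac s8(k^2-1-3e_k)\ge\max\{\frac{k+1}2,\frac{k(1+s)}2\}$.*

*(c) $G_k$ is nonincreasing on $[0,\frac1{k+1}]$, and $G_k\ge G_k(\frac12)$ on $[\frac12,\infty)$.*

*Proof.* (a) For $a\sim\mathrm{Bin}(k,2/3)$, the mean of $a+s\gamma_{k,a}$ is $2k/3$, and the value $0$ has positive probability.

(b) Take $a=(k+1)/2$ if $k$ is odd, and average over $a=k/2$ and $a=k/2+1$ if $k$ is even. The second inequality uses $k^2-4\ge\max\{0,4k-8\}$.

(c) Raising $a$ by one changes $a+s\gamma_{k,a}$ by $1+s(k-1-3a)$. For $s\le1/(k+1)$ this is nonnegative as long as $3a\le2k$. Also $s\binom k2<2k/3$. On this interval $G_k$ is therefore the maximum of the lines with $3a\ge2k+1$, whose slopes are nonpositive.

At $s=1/2$ the inner maximum is attained at $a=\lceil(k+1)/3\rceil$, where $\gamma_{k,a}\ge0$. Thus $G_k(1/2)$ is attained by a line of nonnegative slope. ∎

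The next inequality is the main step of the paper.

**Theorem 4.** *Let $0<b\le1/2$ and $0\le s\le1/2$. Put $w=\min\{1,b/s\}$, with $w=1$ for $s=0$. Every unate rule with $k$ inputs satisfies*

$$I_b(f)\le(1-w)\frac{\mu_b(f)}b+w\,G_k(s),\tag{5}$$

*and the inequality is strict for $k\ge2$.*

*Proof.* Constant rules have $I_b=0$. A nonconstant rule with one input has $I_b=1$ and $\mu_b\ge b$. So let $k\ge2$, and write $q=1-b$, $\alpha=1-w$, $I=I_b(f)$ and $\mu=\mu_b(f)$.

Divide the inputs into $a$ *activators*, in which $f$ is nondecreasing, and $m=k-a$ *inhibitors*, in which it is nonincreasing. Let $P\sim\mathrm{Bin}(a,b)$ and $Q\sim\mathrm{Bin}(m,b)$ count the active inputs of each kind, and put $D=P-Q$. The covariance of $f$ with an input is $\pm bq$ times the probability that this input is pivotal. Hence

$$bq\,I=\mathbb E[f\,(D-\mathbb ED)].\tag{6}$$

Cauchy–Schwarz gives $I<\sqrt{k/(4bq)}$. The inequality is strict because $D$ takes at least three values. Consequently

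$$I<\frac{k+1}2\qquad\text{if } b\ge\frac1{k+1}.\tag{7}$$

It suffices to treat $s\ge b$. Indeed, suppose $s<b$. If $b\ge1/(k+1)$, use (7) and Lemma 3(b). Otherwise the case $s=b$ and Lemma 3(c) give $I<G_k(b)\le G_k(s)$.

Put $\theta=1/s\in[2,1/b]$ and $g=\theta G_k(s)$, so that $w=\theta b$. We must prove

$$\Delta(f):=bI-\alpha\mu<b^2g.\tag{8}$$

By (6),

$$q\,\Delta(f)=\mathbb E[f\,(D-u)]\le\mathbb E(D-u)_+,\qquad u=b(a-m)+q\alpha .$$

As in the Neyman–Pearson lemma, equality holds for $f=\mathbf 1[D\ge j]$ with $j=\lfloor u\rfloor+1$. We may assume that $f$ is this rule.

For $0\le u<1$ we shall use two identities. The first holds because $D$ is an integer, and the second because $1-u=b(1-a+m+q\theta)$:

$$(D-u)_+=u(D-1)_++(1-u)D_+,\qquad\binom a2b^2+(1-u)ab=b^2(\gamma_{k,a}+q\theta a).\tag{9}$$

**Case A: $m\ge1$ and $u\ge0$.** Discard all inhibitors but one, which can only increase $D$. We have $b\le q$, and $(n-1)_++(n-2)_+\le\binom n2$ for integers $n\ge0$. Therefore

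$$\mathbb E(D-1)_+\le q\,\mathbb E(P-1)_++b\,\mathbb E(P-2)_+\le q\binom a2b^2,$$

$$\mathbb ED_+\le q\,\mathbb EP+b\,\mathbb E(P-1)_+\le qab+q\binom a2b^2 .$$

If $u\ge1$ or $a=0$, then $\Delta\le\binom a2b^2<\binom k2b^2\le b^2g$. Otherwise (9) gives $\Delta\le b^2(\gamma_{k,a}+q\theta a)<b^2g$.

**Case B: $m=0$.** Now $u>0$, $j\ge1$ and $bI=j\Pr(P=j)$.

If $j=1$, then (9) gives $q\Delta\le b^2(\gamma_{k,k}+q\theta k)$. This is less than $qb^2g$, since $\gamma_{k,k}<0$.

If $j\ge3$, then

$$\Delta\le bI=b^2\,\frac{k(k-1)}{j-1}\Pr\big(\mathrm{Bin}(k-2,b)=j-2\big)<\binom k2b^2\le b^2g .$$

If $j=2$, then $\mu\ge\Pr(P=2)$, so

$$\frac{\Delta}{b^2}\le\binom k2(1+\theta b)q^{k-2}=\binom k2\Big[(1+(k-2)b)q^{k-2}+(\theta-k+2)\,bq^{k-2}\Big].$$

The first term in the bracket is at most $1$, and is less than $1$ for $k\ge3$. This settles $\theta\le k-2$, which forces $k\ge4$. For $\theta>k-2$, we use $(k-1)bq^{k-2}<1$ and Lemma 3(b) to get

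$$\frac{\Delta}{b^2}<\binom k2+\frac k2(\theta-k+2)=\frac{k(\theta+1)}2\le g .$$

**Case C: $u<0$.** Here $m>a$ and $j\le0$. If $\mu\ge1/2$, then $\Delta(f)\le\Delta(1-f)$. For the rule $1-f$ the roles of $a$ and $m$ are exchanged, so its value of $u$ is positive and Case A or B applies. We may thus assume $\mu<1/2$.

Let $D^+$ be $D$ with one activator removed, and $D^-$ be $D$ with one inhibitor removed. Then

$$I=a\Pr(D^+=j-1)+m\Pr(D^-=j),$$

where the first term is absent if $a=0$. Since $j\le0$,

$$ab\Pr(D^+=j-1)=\mathbb E[P;\,D=j]\le\mathbb E[Q;\,D=j]=mb\Pr(D^-=j+1).$$

It follows that

$$I\le m\Pr(D^-\ge j)\le k\mu/q,\qquad\text{and hence}\qquad\Delta\le\frac Ik\,(kb-\alpha q).\tag{10}$$

Suppose first that $b\le1/(k+1)$. Then $q\ge kb$, so $\Delta\le bwI$. Moreover $I<k/(2q)\le(k+1)/2\le G_k(s)$. This gives (8).

Suppose next that $b>1/(k+1)$ and $k\ge3$. Then $2\le\theta\le k+1$, and we may assume $kb-\alpha q>0$. Completing the square,

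$$kb-\alpha q=(k+1+\theta)b-1-\theta b^2\le b^2\Big[\frac{(k+1+\theta)^2}4-\theta\Big].$$

By (7) and (10), $\Delta<b^2H(\theta)$. By Lemma 3(b), $g\ge J(\theta)$. Here

$$H(\theta)=\frac{k+1}{8k}\big[(k+1+\theta)^2-4\theta\big],\qquad J(\theta)=\frac{(k+1)\theta}2+\frac{k^2-1-3e_k}8 .$$

The function $8(J-H)$ is concave. It equals $(k^2-1)/k-3e_k\ge0$ at $\theta=2$, and $k^2-1-3e_k\ge0$ at $\theta=k+1$. Thus $H\le J$ in between, which gives (8).

It remains to treat $k=2$. Then $m=2$, and $\mu<1/2$ forces $f=(1-x_1)(1-x_2)$. The quantity

$$\Delta-b^2g=2bq-(1-\theta b)q^2-b^2(2\theta-1)$$

is affine in $\theta$. It equals $-b^2$ at $\theta=1/b$, and $-(1-3b)^2-b^2(1-2b)$ at $\theta=2$. Both values are negative. ∎

The lines in (2) correspond to the threshold rules

$$f_{k,a}=\mathbf 1\Big[\sum_{j\le a}x_j-\sum_{j>a}x_j\ge1\Big],\qquad f_{k,*}=\mathbf 1\Big[\sum_jx_j\ge2\Big].\tag{11}$$

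In the form (1), these have weights $\pm1$ and thresholds $h=2a-k-1$ and $h=k-3$, respectively. The rule $f_{k,0}$ is the constant $0$. Counting configurations with at most two active inputs gives

$$\frac{\mu_b}b=A+O(b),\qquad I_b-\frac{\mu_b}b=\Gamma b+O(b^2),\tag{12}$$

where $(A,\Gamma)=(a,\gamma_{k,a})$ for $f_{k,a}$ and $(A,\Gamma)=(0,\binom k2)$ for $f_{k,*}$. Letting $b\to0$ shows that $G_k(s)$ is the smallest possible constant in (5), for every $k$ and $s$.

## IV. Average Sensitivity and the Activity Map

A bound at stationary activity is not enough, because the activity of a threshold network can oscillate [10]. The condition $\Lambda\le1$ rules this out as well.

**Proposition 5.** *Let $\Lambda(\pi)\le1$ and $\pi_1\ne1$. For every ensemble with in-degree law $\pi$:*

*(i) $\lambda(b)<1$ at every fixed point $b\in(0,1)$ of $M$.*

*(ii) If $M(0)=0$ and $M'(0)\le1$, then $M(b)<b$ on $(0,1)$.*

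*(iii) $M$ has no orbit of period two, and every orbit converges to a fixed point.*

*Proof.* If $\pi$ is supported on $\{0,1\}$, then $|M'|\le\lambda\le\pi_1<1$ and all three claims follow. Assume otherwise, and let $s$ attain the minimum in (3). Averaging (5) gives

$$\lambda(b)<(1-w)\frac{M(b)}b+w\qquad(0<b\le1/2).\tag{13}$$

Exchanging the states $0$ and $1$ preserves unateness and $\pi$. We use this symmetry freely.

(i) This follows at once from (13) and the symmetry.

(ii) Put $R=M/b$. From $M'\le\lambda$ and (13) we get $bR'<-w(R-1)$. Let $W(b)=\exp\int_0^bw(v)\,dv/v$ if $s>0$, and $W(b)=b$ if $s=0$. Then $W\cdot(R-1)$ is strictly decreasing and has a nonpositive limit at $0$. So $M(b)<b$ on $(0,1/2]$. A first fixed point in $(1/2,1)$ would have $M'\ge1$, contrary to (i).

(iii) Suppose $M(v)=v'$ and $M(v')=v$ with $v<v'$. By symmetry, assume $v+v'\le1$.

First we exclude $v=0$. If $v=0$ and $v'<1$, then $M(v')=0$ forces $M\equiv0$, a contradiction. If $v=0$ and $v'=1$, no rule is constant. Then $\pi_0=0$, and Lemma 3(b) gives $\Lambda>1$.

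Put $\delta=v'-v$ and $B=1+\delta/(4v)$. Then

$$\langle\mu_v-B\mu_{v'}\rangle=v'-Bv=3\delta/4.\tag{14}$$

We claim that $\mu_v-B\mu_{v'}$ is at most $0$ for $k=0$, at most $3\delta/4$ for $k=1$, and at most $k\delta/2$ for $k\ge2$. Given the claim, (14) and Lemma 3(a) yield the contradiction

$$1\le\pi_1+\sum_{k\ge2}\pi_k\frac{2k}3<\Lambda .$$

For $k\le1$, only negation can give a positive value. It gives $\delta-\delta(1-v')/(4v)\le3\delta/4$.

Let $k\ge2$. The ratio of the Bernoulli($v$) and Bernoulli($v'$) probabilities of an input vector decreases with its number of ones. A positive maximum is therefore attained by a rule $\mathbf 1[\sum x_i\le j]$ with $0\le j\le k-1$. For this rule,

$$\mu_v-\mu_{v'}=k\int_v^{v'}p_j(z)\,dz,\qquad p_j(z)=\Pr(\mathrm{Bin}(k-1,z)=j).$$

If $1\le j\le k-2$, then $p_{j-1}p_{j+1}\ge p_j^2/4$. Hence $p_{j-1}+p_{j+1}\ge p_j$, so $p_j\le1/2$.

If $j=k-1$, convexity bounds the integral by $\delta(v^{k-1}+v'^{\,k-1})/2\le\delta/2$.

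If $j=0$, put $X=(1-v)^{k-1}$ and $r=1-v'$. Convexity bounds the integral by $\delta(X+r^{k-1})/2$. Since $\mu_{v'}=r^k$, it suffices to show that

$$r^{k-1}\Big(1-\frac r{2kv}\Big)\le1-X.$$

For $kv\ge1$ this follows from $r^{k-1}\le X\le(1-1/k)^{k-1}\le1/2$. For $kv<1$, the left side is at most $\max_r r(1-r/(2kv))=kv/2$. Also $X\le(1-v)/(1+(k-2)v)$, so

$$1-X\ge\frac{(k-1)v}{1+(k-2)v}\ge\frac{kv}2 .$$

This proves the claim and excludes period two. Convergence follows from Coppel's theorem [18]: if a continuous map of a compact interval into itself has no point of least period two, then each of its orbits converges to a fixed point. ∎

## V. Calculation of the Lowest $K_c$

**From sensitivity to chaos.** We recall why $b_t\to b^*\in(0,1)$ with $\lambda(b^*)>1$ implies lasting damage, provided all $b_t$ lie in $(0,1)$. Write $y_t=2b_t(1-b_t)(1-\rho_t)$, so that $\rho_0=1-\varepsilon$. In the orthonormal $b_t$-biased Fourier basis [16, Ch. 8],

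$$y_{t+1}=2\Big\langle\sum_S\hat f(S)^2\big(1-\rho_t^{|S|}\big)\Big\rangle,\qquad\sum_S|S|\hat f(S)^2=b_t(1-b_t)I_{b_t}(f).$$

If $0\le\rho_t<1$, then $0<y_{t+1}\le2\langle\operatorname{Var}f\rangle\le2b_{t+1}(1-b_{t+1})$. So $0\le\rho_t<1$ for all $t$.

In this range, $y_{t+1}$ is a nondecreasing function of $y_t$. By dominated convergence, $y_{t+1}/y_t\to\lambda(b^*)$ as $(b_t,y_t)\to(b^*,0)$. Thus there are $\chi>1$ and $y^\circ>0$, depending only on the ensemble and $b^*$, such that $y_{t+1}\ge\chi\min\{y_t,y^\circ\}$ for large $t$. Hence $\liminf y_t\ge y^\circ$.

**Proof of Theorem 1(b).** Let $\Lambda>1$. By compactness of $[0,1/2]$, there is a finite $L$ with

$$V:=\min_{0\le s\le1/2}\sum_{k\le L}\pi_kG_k(s)>1.$$

For each $k\le L$, choose a mixture of the rules (11), and let $A_k,\Gamma_k$ be its mean coefficients in (12). Consider the finite linear program

$$\text{maximize }\sum_{k\le L}\pi_kA_k\qquad\text{subject to }\sum_{k\le L}\pi_k\Gamma_k\ge0 .$$

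Constant rules make it feasible. By duality its value is $\min_{s\ge0}\sum_{k\le L}\pi_kG_k(s)$, which equals $V$ by Lemma 3(c).

Let each site of degree at most $L$ use the optimal mixture with probability $1/V$, and give all remaining sites the constant $0$. The resulting activity map $M_0$ has $M_0(0)=0$ and $M_0'(0)=1$. Deleting the inputs of the remaining sites leaves $M_0$ unchanged. It produces an in-degree law with $\Lambda=1$ and positive mass at $0$. Proposition 5(ii) therefore gives $M_0(b)\le b$.

We now perturb this ensemble. Since $V>1$, some degree $\ell$ with $2\le\ell\le L$ has $\pi_\ell>0$. For small $\eta,\zeta>0$, assign rules as follows.

- A site of degree at most $L$ uses the optimal mixture with probability $(1+\zeta)(1-\eta)/V$.
- A site of degree $\ell$ uses $f_{\ell,1}$ with an additional probability $(1+\zeta)\eta/\pi_\ell$.
- In all other cases a site of degree $k$ uses $f_{k,0}\equiv0$.

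These probabilities are consistent because $V>1$. The activity map satisfies

$$M(b)=(1+\zeta)\big[(1-\eta)M_0(b)+\eta b(1-b)^{\ell-1}\big]\le(1+\zeta)\,b\,(1-\eta b),\qquad M'(0)=1+\zeta .\tag{15}$$

By (12),

$$\lambda(b)-M(b)/b=(1+\zeta)\big(\bar\Gamma b+O(b^2)\big),\qquad\bar\Gamma\ge\eta(\ell-1)>0.$$

Fix a small $\eta\le1/2$. There is a $\beta>0$, independent of $\zeta$, such that $M'>0$ and $\lambda>M/b$ on $(0,\beta]$. Take $\zeta$ small enough that $\zeta/\eta<\min\{\beta,1\}$.

Every orbit starting in $(0,1)$ stays there. Comparison with the increasing logistic map in (15) gives $\limsup b_t<\zeta/\eta$. The orbit thus eventually stays in $(0,\beta]$, where $M$ is increasing, so it is eventually monotone and converges. Its limit $b^*$ is positive because $M'(0)>1$. Hence $\lambda(b^*)>M(b^*)/b^*=1$. The polynomial $M$ has finitely many fixed points, so a single $y^\circ$ serves for all initial conditions. ∎

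**Poissonian degrees.** For $s$ near $3/7$, eqn. (2) gives

$$G_2=2-s,\quad G_3=2+s,\quad G_4=2+3s,\quad G_5=\max\{3+3s,\,10s\},\quad G_k=s\binom k2\ \ (k\ge6).$$

The last identity follows from the bound

$$a+s\gamma_{k,a}\le\frac{(2+s(2k+1))^2}{24s},\tag{16}$$

obtained by maximizing over real $a$. The convex function $\sum\pi_kG_k(s)$ has, at $s=3/7$, the right derivative

$$\bar K^2\Big[\tfrac12-e^{-\bar K}\big(1+\tfrac13\bar K+\tfrac18\bar K^2\big)\Big].$$

Its left derivative is smaller by $7\pi_5$. For $1.15\le\bar K\le1.16$, the bracket lies between $0.009$ and $0.013$, whereas $7\pi_5>0.028\,\bar K^2$. So the minimum is at $s=3/7$, and $7\Lambda$ equals the left side of (4).

That expression is approximately $6.9992$ at $\bar K=1.156$ and $7.0049$ at $\bar K=1.157$. Finally, $G_k(s)$ is nondecreasing in $k$ and $G_1>G_0$, so $\Lambda$ is strictly increasing in the Poisson mean. Thus

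$$\Lambda>1\iff\bar K>K_*=1.1561\ldots\tag{17}$$

**Other degree laws.** Lemma 3(a) and $G_1=1$ give $\Lambda>2\bar K/3$ whenever $\bar K>0$. Conversely, for the law of mean $\bar K$ supported on $\{0,k\}$, eqn. (16) gives

$$\Lambda\le\frac{\bar K}k\,G_k(1/k)\longrightarrow\frac{2\bar K}3\qquad(k\to\infty).$$

If the variance is infinite, the sum in (3) diverges for every $s>0$, so $\Lambda=\bar K$. These calculations reduce Corollary 2(a)–(c) to Theorem 1.

## VI. Beyond the Annealed Approximation: Freezing for All Times

The tree limit describes a fixed number of updates. To control all later times, we construct a small set of sites outside which nothing can change again. For a rule $f$, let $f^\uparrow(x)=\max_{z\le x}f(z)$ be its monotone closure. Let $M^\uparrow$ be the activity map of these closures.

**Proposition 6.** *Suppose that $b_t\to b^*$, and that either*

*(i) $\lambda(b^*)<1$, or*

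*(ii) $b^*=0$ and $M^\uparrow(\delta)<\delta$ for all small $\delta>0$.*

*Then the conclusion in the definition of a frozen ensemble holds for this $b_0$.*

*Proof.* **Step 1: decay on the tree.** Let $z_t$ be the probability that the root has different states at times $t$ and $t+1$. We claim that $y_t\to0$ and $z_t\to0$. In case (ii) this follows from $b_t\to0$.

In case (i), pass from one input vector to the other, one coordinate at a time. The remaining coordinates are independent of the one being changed, and their means tend to $b^*$. Dominated convergence gives $y_{t+1}\le(\lambda(b^*)+o(1))\,y_t$, and likewise for $z_t$.

**Step 2: freeing inputs.** Let each input of a random rule independently be *free* with probability $u$, fixed to $1$ with probability $p$, and fixed to $0$ otherwise. Throughout, $p,u\ge0$ and $p+u\le1$. Let $\Phi(p,u)$ be the probability that the rule is a nonconstant function of its free inputs. This is a continuous function. For all small $\delta>0$,

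$$\Phi(p,\delta)<\delta\qquad\text{whenever } b^*-\delta\le p\le b^*.\tag{18}$$

In case (i), each rule contributes $\delta I_{b^*}(f)+O_f(\delta^2)$, and never more than $k\delta$. So $\Phi/\delta\to\lambda(b^*)$ uniformly in $p$. In case (ii), $p=0$ and almost every rule vanishes at the zero input, so $\Phi(0,\delta)=M^\uparrow(\delta)$.

Fix such a $\delta$. By compactness there is a $\kappa\in(0,\delta)$ with

$$\Phi(p,u)\le\delta-2\kappa\qquad\text{for }|u-\delta|\le\kappa,\quad b^*-\delta-2\kappa\le p\le b^*+\kappa.\tag{19}$$

Choose $T$ so that $|b_T-b^*|$, $y_T$ and $z_T$ are all less than $\kappa$.

**Step 3: an invariant set.** In the finite network, say that a set $S$ *releases* site $i$ if $f_i$ is nonconstant when its slots pointing into $S$ are free and its other slots are fixed according to $x(T)$. Let $S_0=\{i:x_i(T+1)\ne x_i(T)\}$. Let $S$ be the smallest set that contains $S_0$ and every site it releases.

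If $x(t)$ agrees with $x(T)$ outside $S$, then $x_i(t+1)=x_i(T+1)=x_i(T)$ for each $i\notin S$. By induction, no site outside $S$ changes after time $T$. It remains to show that $|S|<\delta N$ with probability tending to one.

**Step 4: the size of $S$.** Call $(x_i(0),\dots,x_i(T))$ the *type* of site $i$, and give each slot the type of the site it points to. Let $N_\tau$ be the number of sites of type $\tau$, and let $\nu_\tau$ be the limit of $N_\tau/N$.

Condition on all rules, site types and slot types. This determines $S_0$. By induction on time, every wiring with these slot types reproduces the same site types. All wirings were equally likely beforehand. Under the conditioning, therefore, the slots point independently and uniformly to sites of their own type.

Explore $S$ with a queue that initially contains $S_0$. When a site is processed, free the slots pointing to it, and append all newly released sites not queued before. Suppose $n$ sites of type $\tau$ have been processed. Then each remaining slot of that type points to the next such site independently with probability $1/(N_\tau-n)$, whichever site this is.

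We may therefore generate the exploration by a device familiar from epidemics and bootstrap percolation [19,20]. Give each slot an independent uniform mark in $(0,1)$. Once a fraction $r_\tau$ of the sites of type $\tau$ has been processed, free the slots of that type whose marks are at most $r_\tau$. The resulting process has the same law as the original exploration.

For a vector $r=(r_\tau)$, let $Z(r)$ be the number of sites released in this way. For fixed $r$, the tree limit gives

$$\frac{Z(r)}N\to\Phi(p(r),u(r)),\qquad u(r)=\sum_\tau\nu_\tau r_\tau,\qquad p(r)=\sum_{\tau:\,\tau_T=1}\nu_\tau(1-r_\tau).$$

Note that $b_T-u(r)\le p(r)\le b_T$. There are finitely many types, $Z$ is monotone in $r$, and the limit is continuous. Hence the convergence in probability is uniform in $r$.

Suppose the exploration processes $\lceil\delta N\rceil$ sites, and let $r$ be the vector at that moment. Then $u(r)=\delta+o(1)$. Each processed site lies in $S_0$ or has been released. Outside an event of vanishing probability, (19) now gives

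$$\delta\le\frac{|S_0|+Z(r)}N\le\kappa+(\delta-2\kappa)+o(1),$$

which is impossible. So $|S|<\delta N$ with probability tending to one.

The same holds for $x'$, which has the same law as $x$. Since $y_T<\delta$, we also obtain $\sup_{t\ge T}d_t\le3\delta$ with probability tending to one. As $\delta$ can be arbitrarily small, the proposition follows. ∎

**Proof of Theorem 1(a).** By Proposition 5(iii), $b_t$ converges to a fixed point $b^*$. If $0<b^*<1$, combine Propositions 5(i) and 6(i).

By symmetry, the only remaining case is $b^*=0$. Either $M\equiv0$, or $M$ maps $(0,1)$ into itself. In both cases $b_t\to0$ implies $M'(0)\le1$. The closures $f^\uparrow$ form a unate ensemble with the same in-degree law. They satisfy $M^\uparrow(0)=0$ and $(M^\uparrow)'(0)=M'(0)$. Proposition 5(ii) gives $M^\uparrow(\delta)<\delta$, and Proposition 6(ii) applies. ∎

**Proof of Corollary 2(d).** These rules, and their closures, depend only on $h$ and the weights of the active inputs. The number of active inputs is Poisson with mean $\bar Kb$.

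For $n\ge2$, define an auxiliary ensemble. With probability $1/n$, a site has Poisson($n\bar K$) inputs and the given laws of weights and threshold. Otherwise it has no inputs and is constantly $0$. Then

$$M_n(b/n)=M(b)/n,\qquad M_n^\uparrow(b/n)=M^\uparrow(b)/n,\qquad\lambda_n(b/n)=\lambda(b).\tag{20}$$

Take $s=1/(n\bar K)$ in (3) and use (16). For the Poisson sites, $k/(n\bar K)\to1$ in mean square, so $\limsup_n\Lambda_n\le2\bar K/3$.

Let $\bar K<3/2$. For large $n$, Proposition 5 applies to the auxiliary ensemble and to its closure. By (20), every orbit of $M$ converges, and $\lambda<1$ at every fixed point in $(0,1]$. If the limit is $0$, then $M'(0)\le1$ as above. Proposition 5(ii) and (20) then give $M^\uparrow(\delta)<\delta$. By Proposition 6, the ensemble is frozen.

Now let $\bar K>3/2$. Take $h=0$, and let each weight be $+1$ with probability $(1+\zeta)/\bar K$ and $-1$ otherwise. Then $M'(0)=1+\zeta$ and $M(b)\le1-e^{-(1+\zeta)b}$, so $\limsup b_t=O(\zeta)$. The numbers of activators and inhibitors are independent Poisson variables. The mean of $\Gamma$ in (12) is therefore

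$$(1+\zeta)(\bar K-1-\zeta)-\tfrac12(1+\zeta)^2\ \longrightarrow\ \bar K-\tfrac32>0\qquad(\zeta\to0).$$

Both $M$ and $\lambda$ are analytic in $(b,\zeta)$. Hence $M'>0$ and $\lambda>M/b$ on an interval $(0,\beta]$ that does not depend on small $\zeta$, and $M$ has finitely many fixed points in $[0,1]$. The last paragraph of the proof of Theorem 1(b) now shows that the ensemble is chaotic. ∎

## VII. Discussion

On Poissonian networks, the critical connectivity $1.849$ of [3] can be brought arbitrarily close to $K_*=1.1561\ldots$, and no choice of real weights and thresholds brings it lower. The limit persists for all unate rules. For units with states $0,1$, i.i.d. weights and independent thresholds, the corresponding limit is $3/2$.

The gain over $1.849$ requires a bias in the signs. If the signs of the weights in (1) are fair coins, independent of everything else, then the signed inputs are uniform at every activity. Eqn. (6) at $b=1/2$ then gives the familiar fact that majority has the largest sensitivity. The ensemble of [3] is thus already the most sensitive one in that class.

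Our examples work at low activity. Sites with few inputs keep the activity barely alive, while inhibitors and sites that need two active inputs supply the excess sensitivity. Hubs consequently play a different role from the damping found in [3]. A hub using $f_{k,*}$ contributes $\binom k2$ to $\Gamma$. This is why an infinite degree variance allows chaos all the way down to the percolation bound $\bar K=1$.

The results have three limitations. First, freezing is proved for all times, but chaos only with $N\to\infty$ taken first, and the activity and damage in our examples may be very small. Second, the rules are independent of the wiring and have no built-in memory, so networks in which a site keeps its state at a tie [6,8] are not covered. Third, the optimal thresholds depend on a site's in-degree and weights. For spins $\pm1$ with i.i.d. weights and one common threshold, $K_*$ is a lower bound, but we have not determined the optimum within that class.
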